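\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title{When Hybrid Compressed Sensing Helps: Exact Limits of Universal Matrices under Gaussian Signal Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hybrid compressed sensing (CS) divides a bit budget between linear and binary measurements of an $s$-sparse signal in $\R^n$. Tai, Hsieh, and Lu asked for the best division. We study nonadaptive measurements with white Gaussian noise added to the signal, as $s\to\infty$ and $n/s\to\infty$. The difficulty is that the measurement matrix controls the correlations of the noise. We first prove that such correlations create no synergy: for a white Gaussian signal, mutual information is subadditive over monotone quantizations of arbitrary linear projections. We then treat all universal matrices, meaning those chosen without knowledge of the sparsity basis. At a fixed signal-to-noise ratio (SNR), we determine to leading order how many measurements are needed to reach a fixed error with probability tending to one. Gaussian matrices are optimal, and it is optimal to spend the whole budget on one type of measurement. If an exact linear measurement is charged 32 bits, that type is binary at every SNR up to 26 dB. The conclusion reverses when the basis is known, the signal energy is unrestricted, and the target error is a small fraction of the noise energy. Binary measurements alone then fail, while a hybrid scheme needs less than one fifth of the bits of any linear scheme.
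\end{abstract}

\section{Introduction}
Compressed sensing (CS) \cite{donoho} recovers an $s$-sparse signal $x\in\R^n$ from about $s\log(n/s)$ linear measurements. Each of these occupies many bits. The one-bit CS \cite{bb} stores only signs, which are cheap but do not determine the energy of the signal.

The hybrid CS of Tai, Hsieh, and Lu \cite{thl} acquires both kinds of data,
\begin{equation}\label{eq:model}
y_r=A_r\tilde x\in\R^{m_r},\qquad y_o=\sign(A_o\tilde x)\in\{\pm1\}^{m_o},\qquad \tilde x=x+u,
\end{equation}
where $u$ is noise in the signal itself. A linear measurement is treated as exact and charged $b$ bits, so the budget is $bm_r+m_o$. With $b=32$, Gaussian matrices, and three quarters of the budget spent on $y_r$, the greedy algorithms of \cite{thl} beat classical linear algorithms in simulations. The optimal split was left open.

To settle the split, one must know how much a measurement can be worth when the matrices and the decoder are optimized. If each measurement had its own independent noise, the total information would be at most the sum of the individual ones. In \eqref{eq:model}, all measurements share the noise $u$, and that argument fails. A designer might correlate the rows so that some measurements cancel the noise in others. Such cooperation would be a natural reason to combine the two types.

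In this study, we prove that universal matrices gain nothing from such cooperation. We then exhibit a setting in which the hybrid CS beats both of its ingredients.

\subsection{Related Works}
Mixed linear and binary data were used in \cite{huang} for saturated measurements. Arias-Castro and Eldar \cite{ace} studied signal noise in the traditional CS. Laska and Baraniuk \cite{lb} found that the best bit depth depends on the signal-to-noise ratio (SNR), using a decoder that knows the support. Slawski and Li \cite{sl} showed that one bit is the best depth for estimating the direction with a linear estimator and a Gaussian matrix.

Sharp limits are known for independent Gaussian entries and independent measurement noise \cite{sc,rxz,lbm}; see \cite{takeuchi} for message passing. The closest work is that of Luneau, Barbier, and Macris \cite{lbm}. Their formula for the Bayes error under discrete priors contains the conditional information $C_Q$ used below. The form of our threshold is therefore expected for Gaussian matrices. Our main point is that it binds \emph{every} universal matrix, although the noise is then arbitrarily correlated across measurements.

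For general matrices, one can bound the information by that of the unquantized data, as in \cite{dm}, or by the number of bits. The Fisher information bound of Barnes and \"Ozg\"ur \cite{bo} allows $2\log2$ per bit for a Gaussian mean. For signs of a white Gaussian vector and a linear decoder, the sharp value is $2/\pi$ \cite{skhm}. No fixed value per bit suffices here, because a strong signal component shifts the thresholds and lowers the value of each sign.

For a known basis, Nakos \cite{nakos} located large coordinates from signs of sparse rows, and Price \cite{price} estimated the coordinates in a given set from few linear measurements. Our second algorithm follows this division of labor, which is also the one proposed in \cite{thl}.

\subsection{Contributions}
Our recovery results concern nonadaptive measurements and white Gaussian signal noise, with $s\to\infty$ and $n/s\to\infty$.
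\begin{itemize}
\item \textbf{Information in arbitrary tessellations}: For a white Gaussian vector, Fisher information and mutual information are subadditive over monotone quantizations of arbitrary projections (Theorem \ref{th:tess}). These inequalities are nonasymptotic and sharp.
\item \textbf{Optimal matrices and optimal split}: At a fixed SNR and a fixed target error, no universal matrix improves on a Gaussian one to leading order (Theorems \ref{th:conv} and \ref{th:ach}). This gives the exact bit budget for recovery with probability tending to one. A single type of measurement attains it (Corollary \ref{cor:split}).
\item \textbf{A provable hybrid gain}: For a known basis, unrestricted signal energy, a small target error, and $b=32$, a hybrid scheme beats every purely linear, purely binary, or universal scheme (Theorem \ref{th:known}).
\end{itemize}
These results count measurements and bits. We do not claim that the decoders run in polynomial time.

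\subsection{Organizations}
Sec. \ref{sec:pre} gives the definitions and the known tools. Sec. \ref{sec:tess} states the tessellation inequalities and the resulting lower bound. Sec. \ref{sec:alg} presents two algorithms, Sec. \ref{sec:eval} evaluates the bit budgets, and Sec. \ref{sec:con} concludes. The theorems are proved in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. The vector $[v]_T$ agrees with $v$ on $T$ and vanishes elsewhere. The letters $N,U,V$ denote independent standard normal variables, with density $\varphi$ and distribution function $\Phi$. We write $I$ for mutual information and $\KL$ for relative entropy, and we set $\sign(0)=1$. Throughout,
\[
s\to\infty,\qquad n/s\to\infty,\qquad L=\log(n/s),\qquad H=sL .
\]
Thus $s=o(H)$ and $H=o(n)$.

\subsection{Measurement Model}
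Except in Theorem \ref{th:known}, we take $\|x\|=1$ and $u\sim\mathcal N(0,\sigma^2I_n/n)$, where $\sigma>0$ is fixed and known. The SNR is $\sigma^{-2}$.

\begin{definition}[Schemes]
A scheme specifies, for each $n$, possibly random matrices $(A_r,A_o)$ of fixed sizes, independent of $u$, and a decoder that sees the matrices and the measurements. It has error $D$ in an orthonormal basis if $\Pp\{\|\hat x-x\|^2>D\}\to0$ uniformly over the signals that are $s$-sparse in that basis. It is universal if one distribution of matrices achieves this uniformly over all orthonormal bases. The decoder always knows the basis.
\end{definition}

If the distribution of the matrices is invariant under right multiplication by a common orthogonal matrix, success in one basis implies universality. This includes the matrices of \cite{thl}.

\begin{definition}[Information of one measurement]
A quantizer $Q:\R\to\R$ is either the identity or a nondecreasing function with finitely many values. For $0\le D\le1$, let
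\[
C_Q(D)=I\big(V;\,Q(\sqrt{1-D}\,U+\sqrt D\,V+\sigma N)\,\big|\,U\big).
\]
We write $C_r$ for the identity and $C_o$ for the sign.
\end{definition}

We have $C_r(D)=\frac12\log(1+D/\sigma^2)$. Identity \eqref{eq:heat} in Appendix \ref{app:tess} gives
\begin{equation}\label{eq:Co}
C_o(D)=\int_0^D\frac{\gamma(t)\,dt}{2(t+\sigma^2)},\qquad
\gamma(t)=\E\,G\Big(N\sqrt{\tfrac{1-t}{t+\sigma^2}}\Big),\qquad
G(z)=\frac{\varphi(z)^2}{\Phi(z)\Phi(-z)} .
\end{equation}
The function $G$ is even, and $(\log G)''(z)=-\Var(N\mid N<z)-\Var(N\mid N>z)<0$. Hence $G$ decreases strictly from $2/\pi$ to $0$ as $|z|$ grows. In particular, $C_r$ and $C_o$ are increasing and Lipschitz.

\subsection{Basic Properties of Random Matrices}
\begin{lemma}[Haar blocks]\label{lem:haar}
Let $r\le4$ and $\ell=o(n)$. Let $Z$ be $\sqrt n$ times an $\ell\times r$ block of a Haar orthogonal $n\times n$ matrix. The total variation distance from $Z$ to a standard Gaussian matrix tends to zero. The ratio of their densities is at most $\exp(rq^2/2n)$, where $q=\ell+r+1$.
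\end{lemma}
\begin{proof}
The first claim is from \cite{del}. By \cite[Ch.~7]{eaton}, the density of $Z$ is
\[
(\pi n)^{-\ell r/2}\prod_{i=0}^{r-1}\frac{\Gamma((n-i)/2)}{\Gamma((n-\ell-i)/2)}\;\det(I_r-Z^*Z/n)^{(n-q)/2}
\]
on $\{Z^*Z\prec nI_r\}$. The constant is at most $(2\pi)^{-\ell r/2}$. Each eigenvalue $t$ of $Z^*Z$ contributes $\frac{n-q}2\log(1-t/n)+t/2$ to the logarithm of the ratio. This is maximal at $t=q$, where it is at most $q^2/2n$.
\end{proof}

The next facts follow from the standard Gaussian singular value and norm bounds \cite[Chs.~8--9]{fr} and a union bound.

\begin{lemma}[Gaussian matrices]\label{lem:gauss}
Let $A\in\R^{m\times n}$ be standard Gaussian. The following hold with probability tending to one.
\begin{enumerate}
\item[(i)] If $m=o(n)$, then $\|AA^*/n-I_m\|=o(1)$.
\item[(ii)] Given $M$ subspaces of dimension at most $k$, with $k+\log M=o(m)$, we have $\|Av\|^2=(1+o(1))m\|v\|^2$ uniformly on their union.
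\item[(iii)] If $k=o(n)$, then the noise satisfies $\max_{|T|\le k}\|[u]_T\|=o(1)$.
\end{enumerate}
\end{lemma}

\subsection{Log-Concavity and Change of Measure}
\begin{lemma}[Log-concave measures]\label{lem:lc}
\leavevmode
\begin{enumerate}
\item[(i)] Marginals of log-concave functions are log-concave \cite{prekopa}.
\item[(ii)] A centered real variable $X$ with a log-concave density satisfies $\E X^3\le2(\E X^2)^{3/2}$ \cite{be}.
\item[(iii)] Suppose the density of $X$ is $e^{-\|z\|^2/2}$ times a log-concave function, and $f$ is $c$-Lipschitz. Then $\Var f(X)\le c^2$ and $\Pp\{f(X)\le\E f(X)-r\}\le e^{-r^2/2c^2}$ for $r>0$ \cite{bgl}.
\end{enumerate}
\end{lemma}

By data processing, any two probability measures $P,P'$ and any event $E$ satisfy
\begin{equation}\label{eq:change}
P(E)\,\log\frac1{P'(E)}\le\KL(P\|P')+\log2 .
\end{equation}

\section{Information in Arbitrary Tessellations}\label{sec:tess}
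Quantized projections cut the space into convex cells. The following theorem compares the information in the cell with that in the separate measurements. It places no condition on the number of directions or on their angles.

\begin{theorem}[Subadditivity]\label{th:tess}
Let $a_1,\dots,a_m\in\R^\ell$ be unit vectors and let $Q_1,\dots,Q_m$ be quantizers. Put $Y_i(z)=Q_i(\langle a_i,z\rangle)$ and $Y=(Y_1,\dots,Y_m)$.
\begin{enumerate}
\item[(a)] If $g\sim\mathcal N(0,I_\ell)$, then
\[
\E\big\|\E[g\mid Y(g)]\big\|^2\le\sum_{i=1}^m\E\big\|\E[g\mid Y_i(g)]\big\|^2 .
\]
\item[(b)] Let $w\sim\mathcal N(0,DI_\ell)$ and $g\sim\mathcal N(0,\sigma^2I_\ell)$ be independent, with $D,\sigma>0$. For every $z_0\in\R^\ell$,
\[
I\big(w;Y(z_0+w+g)\big)\le\sum_{i=1}^mI\big(w;Y_i(z_0+w+g)\big).
\]
\end{enumerate}
Both are equalities when the $a_i$ are orthonormal.
\end{theorem}
\begin{proof}See Appendix \ref{app:tess}.\end{proof}

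The left side of (a) is the trace of the Fisher information that the cell carries about a shift of $g$. Monotonicity of the $Q_i$ cannot be dropped. Take $\ell=1$, $Q_1(t)=\sign\cos(\omega t)$, and $Q_2(t)=\sign(t)Q_1(t)$. As $\omega\to\infty$, the right side of (a) tends to zero, while the left side stays at least $2/\pi$.

Theorem \ref{th:tess} leads to our main lower bound, which allows any mixture of bounded bit depths with linear measurements.

\begin{theorem}[Lower bound for all universal matrices]\label{th:conv}
Fix $\sigma>0$, $0<D'<D\le1$, $\eta\in(0,1)$, and $K\ge2$. The following holds for all large $n$. Let $m\le KH$, and let each quantizer $Q_1,\dots,Q_m$ be the identity or have at most $K$ values. Suppose that
\[
\sum_{i=1}^mC_{Q_i}(D)\le(1-\eta)H .
\]
Let $a_1,\dots,a_m\in\R^n$ have norm $\sqrt n$ and any joint distribution independent of $u$. Then there is an orthonormal basis in which every decoder of the measurements $Q_i(\langle a_i,x+u\rangle)$ has
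\[
\Pp\{\|\hat x-x\|^2>D'\}\ge\eta/5
\]
for some $s$-sparse unit vector $x$.
\end{theorem}
\begin{proof}See Appendix \ref{app:conv}.\end{proof}

In the hybrid model \eqref{eq:model}, rescaling a row does not change the information. The normalization is therefore no restriction there.

\section{Proposed Algorithms for Hybrid CS}\label{sec:alg}
\subsection{Likelihood Support Detection with Gaussian Matrices}
Algorithm 1 matches Theorem \ref{th:conv} for the hybrid model. Its matrices have independent standard normal entries, so we may work in the standard basis. For each $T$ of size $s$, fix a $(1/L)$-net of the unit sphere of $\R^T$ with at most $(3L)^s$ points. Let $\mathcal V$ be the set of all pairs $(T,v)$ with $v$ in the net of $T$. Then $\log|\mathcal V|\le(1+o(1))H$. The last step is the linear estimator of \cite{pv}.

\begin{algorithm}[ht]
\textbf{Input:} $A_r$, $A_o$, $y_r$, $y_o$, $s$, $\sigma$

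1) Set aside $m'=\lceil s\sqrt L\rceil$ rows of the more numerous type.

2) Using the other rows, find $(\hat T,\hat v)\in\mathcal V$ maximizing
$q(y\mid v)=\prod_{\text{linear}}\sigma^{-1}\varphi\big((y_i-\langle a_i,v\rangle)/\sigma\big)\prod_{\text{binary}}\Phi\big(y_i\langle a_i,v\rangle/\sigma\big)$.

3) Using the rows set aside, compute $\hat x=\sqrt{\pi(1+\sigma^2)/2}\;\frac1{m'}\sum_i\sign(y_i)[a_i]_{\hat T}$.

\textbf{Return:} $\hat x$
\caption{Likelihood Support Detection}
\end{algorithm}

\begin{theorem}[Recovery with Algorithm 1]\label{th:ach}
Fix $\sigma,\eta,K>0$ and $D\in(0,1)$. Suppose that $m_r+m_o\le KH$ and
\[
m_rC_r(D)+m_oC_o(D)\ge(1+\eta)H .
\]
Then Gaussian matrices with Algorithm 1 form a universal scheme with error $D$. If $\|x\|>0$ is unknown and $u\sim\mathcal N(0,\sigma^2\|x\|^2I_n/n)$, then any diverging number of additional linear measurements suffices for error $D\|x\|^2$.
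\end{theorem}
\begin{proof}See Appendix \ref{app:ach}.\end{proof}

\subsection{Binary Support Detection with Linear Correction}
The signals behind Theorem \ref{th:conv} have one strong coefficient, which makes signs less sensitive to the weak ones. When the basis is known, sparse rows can avoid the strong coefficients.

In Algorithm 2, $\zeta>0$ is a small constant and $p=\zeta/s$. The entries of $A_o$ are $a_{ij}=B_{ij}N_{ij}/\sqrt p$, with independent Bernoulli$(p)$ variables $B_{ij}$ and standard normal variables $N_{ij}$. The matrix $A_r$ is an independent standard Gaussian matrix with $m_r=\lceil sL^{3/4}\rceil=o(H)$ rows.

\begin{algorithm}[ht]
\textbf{Input:} $A_r$, $A_o$, $y_r$, $y_o$, $s$, $\zeta$

1) Compute the scores $t_j=m_o^{-1/2}\sum_i[y_o]_i\,a_{ij}$.

2) Form the list $\mathcal T=\{j:|t_j|\ge(1+2\zeta)\sqrt{2L}\}$.

3) Let $\hat x$ minimize $\|y_r-A_rv\|$ over all $v$ with at most $s/\sqrt L$ nonzero entries outside $\mathcal T$.

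\textbf{Return:} $\hat x$
\caption{Binary Support Detection with Linear Correction}
\end{algorithm}

\begin{theorem}[Signals of unrestricted energy]\label{th:known}
Let $u\sim\mathcal N(0,I_n/n)$, let $x$ range over $s$-sparse vectors of arbitrary norm, and fix the target error $\delta>0$.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ and all sufficiently small $\delta$, Algorithm 2 with a suitable $\zeta$ has error $\delta$ in the standard basis, using $m_o=\lceil(\pi+\varepsilon)H/\delta\rceil$ and $m_r=o(H)$.
\item[(b)] In the standard basis, no scheme with $m_r=0$ has error $\delta$. Every scheme with $m_o=0$ and error $\delta$ has $m_r\ge(1-o(1))H/(2\delta)$.
\item[(c)] Every universal scheme with $m_o=O(H)$ and error $\delta$ has $m_r\ge(2-o(1))H/\log(1+\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:known}.\end{proof}

\section{Evaluation of the Bit Budget}\label{sec:eval}
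\subsection{The Optimal Split}
\begin{corollary}[Universal schemes]\label{cor:split}
Fix $\sigma,b>0$ and $D\in(0,1)$. Suppose that a budget of $(\beta+o(1))H$ bits is split, with a fraction $\lambda+o(1)$ spent on linear measurements. A universal scheme with error $D$ exists if
\[
\beta\Big[\frac{\lambda}{b}\,C_r(D)+(1-\lambda)\,C_o(D)\Big]>1,
\]
and none exists if the left side is less than $1$. Hence the infimum of the feasible $\beta$ is
\[
\beta^*(D)=\min\Big\{\frac{b}{C_r(D)},\ \frac1{C_o(D)}\Big\}.
\]
The ratio $C_o(D)/C_r(D)$ increases strictly with $D$. So, except for at most one value of $D$, every split with $0<\lambda<1$ is strictly suboptimal. If $1+\sigma^{-2}\le(2b/\pi)^2$, then $\lambda=0$ is optimal for every $D$.
\end{corollary}
\begin{proof}
Existence is Theorem \ref{th:ach}. If the left side is less than $1$, it remains so at a slightly larger $D$, and Theorem \ref{th:conv} applies. By \eqref{eq:Co}, $C_o/C_r$ is the average of the strictly increasing function $\gamma$ over $[0,D]$ with weight $1/(t+\sigma^2)$. It therefore increases strictly.

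The square $[-z,z]^2$ contains the disc of radius $z$, so $(2\Phi(z)-1)^2\ge1-e^{-z^2/2}$. This gives $G(z)\ge\frac2\pi e^{-z^2/2}$, and hence
\begin{equation}\label{eq:ratio}
\frac{C_o(D)}{C_r(D)}\ge\gamma(0)\ge\frac{2}{\pi\sqrt{1+\sigma^{-2}}}.
\end{equation}
The last claim follows.
\end{proof}

\subsection{Values for 32-Bit Measurements}
The following numbers are consequences of the asymptotic formulas, with $b=32$.

Since $(64/\pi)^2>415$, the purely binary split is optimal for universal schemes whenever $\sigma^{-2}\le414$. This covers every SNR up to 26 dB. By Theorem \ref{th:ach}, unknown energy costs only a vanishing fraction of the budget. At an SNR of at most 10 dB, \eqref{eq:ratio} gives $C_o/C_r>0.19$. The split $\lambda=3/4$ used in \cite{thl} then needs more than $2.6$ times the optimal budget.

In the setting of Theorem \ref{th:known}, with small $\delta$, Algorithm 2 is charged about $\pi H/\delta$ bits. To leading order, every linear scheme is charged at least $16H/\delta$ bits, and every universal scheme at least $64H/\delta$ bits. These ratios exceed $5$ and $20$. They rely on the convention that linear measurements are exact, which is an idealization when the energy is unrestricted.

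\section{Conclusions}\label{sec:con}
We proved that monotone quantizations of Gaussian projections carry no more information jointly than separately. For white Gaussian signal noise, a fixed SNR, and sublinear sparsity, this identifies optimal universal matrices and the optimal split to leading order. Mixing the two types gives no gain there. It does give a gain when the basis is known and the energy is unrestricted. We have not determined the sharp constant for a known basis, or the budget needed by efficient decoders.

\appendices
\section{Proof of Theorem \ref{th:tess}}\label{app:tess}
The proof rests on a one-dimensional inequality.

\begin{lemma}[Endpoint inequality]\label{lem:end}
Let $J=[\alpha,\beta)$ with $-\infty<\alpha<\beta\le\infty$. Let $h_1,\dots,h_k$ be positive, continuous, log-concave functions on $J$ with sum $1$. Let $\mu_j$ and $\mu_J$ be the means of the densities on $J$ proportional to $f_j=\varphi h_j$ and to $\varphi$. Then
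\[
\sum_jf_j(\alpha)\,\mu_j\le\varphi(\alpha)\,\mu_J .
\]
\end{lemma}
\begin{proof}
Since $\sum_jf_j(\alpha)=\varphi(\alpha)$, we may translate all functions so that the left endpoint is $0$. Let $\rho$ be the translate of $\varphi$, restricted to the translated interval.

For $\theta\in\R$, let $\rho_\theta$ be the probability density proportional to $e^{\theta t}\rho(t)$. Let $\mu>0$, $v$, and $\kappa$ be its mean, variance, and third central moment, and let $\lambda=\rho_\theta(0)$. As functions of $\theta$, they satisfy
\[
\lambda'=-\lambda\mu,\qquad \mu'=v,\qquad v'=\kappa .
\]
The map $\lambda$ is a decreasing bijection from $\R$ to $(0,\infty)$. Define $F$ by $F(\lambda(\theta))=\lambda(\theta)\mu(\theta)$. Then $F'(\lambda(\theta))=\mu-v/\mu$. By Lemma \ref{lem:lc}(ii),
\[
\frac{d}{d\theta}\Big(\mu-\frac v\mu\Big)=v-\frac\kappa\mu+\frac{v^2}{\mu^2}\ge v\Big(1-\frac{\sqrt v}\mu\Big)^2\ge0 .
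\]
Since $\lambda$ decreases, $F$ is concave.

Put $p_j=\int f_j$ and $q_j=f_j/p_j$. Choose $\theta$ with $\rho_\theta(0)=q_j(0)$. The function $\log(q_j/\rho_\theta)$ is concave and vanishes at $0$. Both densities integrate to $1$, so there is a finite $t_0$ such that $q_j\ge\rho_\theta$ before $t_0$ and $q_j\le\rho_\theta$ after it. Therefore
\[
\mu_j-\mu(\theta)=\int(t-t_0)(q_j-\rho_\theta)\,dt\le0,
\]
which means $q_j(0)\mu_j\le F(q_j(0))$. With $p=\sum_jp_j=\int\rho$, Jensen's inequality gives
\[
\sum_jf_j(0)\mu_j\le\sum_jp_jF(q_j(0))\le pF(\rho(0)/p)=\rho(0)\mu(0).\qedhere
\]
\end{proof}

\emph{Reduction to finite quantizers.} Replace each identity by nested finite quantizers that generate the Borel sets in the limit. The left sides of (a) and (b) converge, by martingale convergence and by continuity of mutual information along increasing $\sigma$-fields. The right sides are bounded by their values for the identity. So we may assume that every $Q_i$ has finitely many values. We ignore values taken at only one point.

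\emph{Part (a).} The left side equals
\begin{equation}\label{eq:cells}
\sum_y\frac{\|\E[g1_{\{Y=y\}}]\|^2}{\Pp\{Y=y\}} .
\end{equation}
Embed the problem in $\R^{\ell+m}$ and replace $a_i$ by $(a_i,\epsilon e_i)/\sqrt{1+\epsilon^2}$. The right side of (a) is unchanged. As $\epsilon\to0$, the indicators converge almost surely, and each term of \eqref{eq:cells} converges to its original value. For a cell whose probability tends to zero, this follows from the bound $\E[\|g\|^21_{\{Y=y\}}]$ on its term. We may thus assume that the $a_i$ are linearly independent.

Let $Z_i=\langle a_i,g\rangle$, and let $\alpha_{i,y}<\beta_{i,y}$ be the endpoints of $Q_i^{-1}(y_i)$. Put
\[
h_{i,y}(t)=\Pp\{Y_j=y_j\text{ for all }j\ne i\mid Z_i=t\},\qquad f_{i,y}=\varphi h_{i,y},\qquad f_{i,y}(\pm\infty)=0 .
\]
Each $h_{i,y}$ is positive and continuous, and it is log-concave by Lemma \ref{lem:lc}(i). Gaussian integration by parts gives
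\[
\E[g1_{\{Y=y\}}]=\sum_i\big(f_{i,y}(\alpha_{i,y})-f_{i,y}(\beta_{i,y})\big)a_i .
\]
Take the inner product with $\E[g\mid Y=y]$. With $\mu_{i,y}=\E[Z_i\mid Y=y]$, expression \eqref{eq:cells} becomes
\[
\sum_i\sum_y\big(f_{i,y}(\alpha_{i,y})-f_{i,y}(\beta_{i,y})\big)\mu_{i,y}.
\]
Fix $i$ and $y_i$, and let $J$ be the corresponding interval, with endpoints $\alpha<\beta$. As the other coordinates of $y$ vary, the $h_{i,y}$ sum to $1$. Lemma \ref{lem:end} and its reflection give
\[
\sum f_{i,y}(\alpha)\mu_{i,y}\le\varphi(\alpha)\mu_J,\qquad
\sum f_{i,y}(\beta)\mu_{i,y}\ge\varphi(\beta)\mu_J .
\]
At an infinite endpoint, both sides vanish. The contribution of $(i,J)$ is thus at most $(\varphi(\alpha)-\varphi(\beta))\mu_J=\Pp\{Z_i\in J\}\mu_J^2$. Since $\E[g\mid Y_i]=\E[Z_i\mid Y_i]a_i$, summing proves (a).

\emph{Part (b).} We use the heat flow, as in the relation between information and estimation \cite{gsv}. Let $g'$ be standard Gaussian, and put
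\[
p_y(z,r)=\Pp\{Y(z+\sqrt r g')=y\},\qquad \mathcal J(z,r)=\E\big\|\E[g'\mid Y(z+\sqrt rg')]\big\|^2 .
\]
Discard null cells. Since $\nabla p_y=r^{-1/2}\E[g'1_{\{Y=y\}}]$, we have $\sum_y\|\nabla p_y\|^2/p_y=\mathcal J/r$.

Let $W_t$ be a Brownian motion started at $z_0$, and let $T=D+\sigma^2$. Each $p_y(W_t,T-t)$ is a martingale. Apply It\^o's formula to $\sum_yp_y\log p_y$ on $[0,D]$. The stochastic integrand is bounded, because $\|\nabla p_y\|\le\sqrt{p_y}/\sigma$. Taking expectations yields
\begin{equation}\label{eq:heat}
I\big(w;Y(z_0+w+g)\big)=\int_0^D\frac{\E\,\mathcal J(W_t,T-t)}{2(T-t)}\,dt .
\end{equation}
The same identity holds for each $Y_i$ alone. Part (a), applied to the quantizers $t\mapsto Q_i(\langle a_i,z\rangle+\sqrt r\,t)$, compares the integrands and proves (b). Equality for orthonormal $a_i$ follows from independence.

For one sign, $\mathcal J(z,r)=G(z/\sqrt r)$. Averaging \eqref{eq:heat} over $z_0\sim\mathcal N(0,1-D)$ and replacing $t$ by $D-t$ gives \eqref{eq:Co}. \hfill$\square$

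\section{Proof of Theorem \ref{th:conv}}\label{app:conv}
An information bound alone would leave open the recovery of a constant fraction of the support. We exclude this on an event of constant probability. The signals come from a sparse superposition code \cite{jb}. Step 4 is a truncated moment argument, in the spirit of all-or-nothing proofs \cite{rxz}.

Choose $\tau\in(0,1)$ and an integer $R\ge2$ with $(1-\tau)D>D'R/(R-1)$. Put $\epsilon=\tau\eta/8$. We first take deterministic rows. All estimates are uniform in the rows and the quantizers.

\emph{Step 1: Signals and likelihoods.} Let $k=s-1$ and $M=\lfloor(n-1)/k\rfloor$, so that $k\log M=(1+o(1))H$. Let $\Psi$ be a Haar orthogonal matrix, with distinct columns named $\psi_0$ and $\psi_{l,j}$ for $l\in[k]$, $j\in[M]$. For $J$ uniform on $[M]^k$, the signal is
\[
x_J=\sqrt{1-D}\,\psi_0+\sqrt{D/k}\,\sum_{l=1}^k\psi_{l,J_l}.
\]
After a rotation, the rows are supported on the first $\ell=\lfloor KH\rfloor$ coordinates. Let $\bar v$ denote $\sqrt n$ times those coordinates of $v$. Put
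\[
z_0=\sqrt{1-D}\,\bar\psi_0,\qquad w_S=\sqrt{D/k}\sum_{l\in S}\bar\psi_{l,J_l}\quad(S\subseteq[k]),\qquad g=\bar u\sim\mathcal N(0,\sigma^2I_\ell).
\]
The data are $y=Y(z_0+w_{[k]}+g)$, where $Y$ uses the unit vectors $a_i/\sqrt n$. Let $\Pp$ be the true law. Let $\Pp^\circ$ be the law under which the $\bar\psi$'s are independent standard Gaussian vectors.

Given $J$, normalized sums over disjoint sets of columns are distributed as distinct Haar columns. By Lemma \ref{lem:haar} and $\ell^2/n=o(H)$,
\begin{equation}\label{eq:transfer}
\E X\le e^{o(H)}\,\E^\circ X
\end{equation}
for every nonnegative function $X$ of $g$ and at most four such projected sums.

Replace the linear rows by an orthonormal basis of their span, of size $m_r$ say. This gives equivalent data. As reference measure, use Lebesgue measure on $\R^{m_r}$ divided by $(2\pi\sigma^2)^{m_r/2}$, times counting measure. The density of $Y(z+g)$ is then
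\[
p(y\mid z)=(2\pi\sigma^2)^{-(\ell-m_r)/2}\int_{Y^{-1}(y)}e^{-\|v-z\|^2/2\sigma^2}dv\le1 .
\]
The integral is over a convex subset of an affine space of dimension $\ell-m_r$. For $t\in[0,1]$, let $p_t(y\mid z)=\E\,p(y\mid z+\sqrt{(1-t)D}\,g')$, with $g'$ standard Gaussian.

By Lemma \ref{lem:lc}(i), $p_t$ is log-concave in $z$. Also, $p_te^{\|z\|^2/2\sigma^2}$ is a mixture of exponentials of linear functions of $z$, so it is log-convex. Hence $F=-\log p_t(y\mid\cdot)$ is nonnegative, with Hessian at most $\sigma^{-2}I_\ell$. It follows that
\[
0\le F(z-\sigma^2\nabla F(z))\le F(z)-\sigma^2\|\nabla F(z)\|^2/2 .
\]
Thus $\sqrt F$ is Lipschitz with constant $1/(\sqrt2\sigma)$.

\emph{Step 2: An event of low information.} For $S\subseteq[k]$ and $t=|S|/k$, define
\[
\iota_S=\log\frac{p_t(y\mid z_0+w_S)}{p_0(y\mid z_0)},\qquad \Delta_S=\E^\circ[\iota_S\mid z_0,y],\qquad F_0=-\log p_0(y\mid z_0).
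\]
Under $\Pp^\circ$, given $(z_0,y)$, the vectors $(\bar\psi_{l,J_l})_{l\in S}$ have density $e^{\iota_S}$ with respect to their product prior. So $\Delta_S\ge0$ is their relative entropy from that prior.

These vectors are conditionally exchangeable, so $\Delta_S$ depends only on $|S|$. By the chain rule, its increment at $j$ is the mean relative entropy of one vector given $j$ others. By convexity, this increases with $j$. Hence
\begin{equation}\label{eq:han}
\Delta_S\le t\,\Delta_{[k]} .
\end{equation}
Theorem \ref{th:tess}(b), averaged over $z_0$, gives
\[
\E^\circ\Delta_{[k]}=I^\circ(w_{[k]};y\mid z_0)\le\sum_iC_{Q_i}(D)\le(1-\eta)H .
\]
Moreover, $F_0\ge0$ and $\E^\circ F_0\le\frac{m_r}2(1+\log(1+D/\sigma^2))+m\log K\le K_1H$ for a constant $K_1$. Set $K_2=4K_1/\eta$ and
\[
\mathcal G=\{\Delta_{[k]}\le(1-\eta/2)H,\ \ F_0\le K_2H\}.
\]
Markov's inequality gives $\Pp^\circ(\mathcal G)\ge\eta/2-\eta/4$. The event depends only on $(z_0,y)$. The total variation claim of Lemma \ref{lem:haar}, with $r=2$, therefore gives $\Pp(\mathcal G)\ge\eta/4-o(1)$.

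\emph{Step 3: All subsets at once.} Work under $\Pp^\circ$, given $(z_0,y)\in\mathcal G$, and let $S\ne\varnothing$. The density of $w_S$ is that of $\mathcal N(0,tDI_\ell)$ times a log-concave function, and $tD\le1$. So Lemma \ref{lem:lc}(iii) applies to the Lipschitz function $f=\sqrt{F_0-\iota_S}$ of $w_S$.

Its second moment is $F_0-\Delta_S$, so its mean $\bar f$ satisfies
\[
F_0-\Delta_S-1/(2\sigma^2)\le\bar f^{\,2}\le K_2H .
\]
Except with probability $e^{-\sigma^2r^2}$, we have $f\ge\bar f-r$, and hence $f^2\ge\bar f^{\,2}-2r\bar f$. Take $r=\epsilon\sqrt{H/K_2}/4$ and use \eqref{eq:han}. For large $n$, we obtain
\begin{equation}\label{eq:theta}
\iota_S\le\theta_S:=t(1-\eta/2)H+\epsilon H
\end{equation}
except with probability $e^{-cH}$, where $c>0$ is a constant.

The event that $\mathcal G$ holds and \eqref{eq:theta} fails depends on $z_0,w_S,w_{S^c}$, and $g$. By \eqref{eq:transfer}, its $\Pp$-probability is at most $e^{-cH+o(H)}$. There are $2^k=e^{o(H)}$ subsets. Thus, outside an event of $\Pp$-probability $o(1)$, $\mathcal G$ implies \eqref{eq:theta} for all $S$.

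\emph{Step 4: Posterior samples have small overlap.} For $j\in[M]^k$, let
\[
\Lambda_j=\frac{p(y\mid\bar x_j)}{p_0(y\mid z_0)},\qquad Z=M^{-k}\sum_j\Lambda_j .
\]
Given $\Psi$, the density of $y$ is $Zp_0(y\mid z_0)$. Hence $\Pp\{Z\le e^{-\epsilon H}\}\le e^{-\epsilon H}$.

Let $Z_S$ be the part of $Z$ from those $j$ that agree with $J$ exactly on $S$. There are at most $M^{k-|S|}$ of them. For each, $\bar x_j=z_0+w_S+w'$, where $w'$ uses columns not selected by $J$. Under $\Pp^\circ$, averaging $\Lambda_j$ over $w'$ gives $e^{\iota_S}$. We apply \eqref{eq:transfer} to $z_0,w_S,w_{S^c},w'$. For $t\ge\tau$,
\[
\E\big[Z_S1_{\{\iota_S\le\theta_S\}}\big]\le e^{o(H)}M^{-|S|}e^{\theta_S}\le e^{-\tau\eta H/2+\epsilon H+o(H)}=e^{-3\epsilon H+o(H)} .
\]
Let $J'$ be a fresh sample from the posterior of $J$ given $(\Psi,y)$. It agrees with $J$ exactly on $S$ with conditional probability $Z_S/Z$. Summing over $S$ and using Step 3, we get
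\begin{equation}\label{eq:overlap}
\Pp\{\mathcal G\text{ holds and }J,J'\text{ agree in at least }\tau k\text{ places}\}=o(1).
\end{equation}

\emph{Step 5: No small ball has much posterior mass.} Let $\pi^*$ be the largest posterior probability that $x_J$ lies in a ball of squared radius $D'$. Draw $R$ independent posterior samples.

For $R$ points in such a ball, the mean squared distance over distinct pairs is at most $2D'R/(R-1)$. Two signals whose indices agree in fewer than $\tau k$ places have squared distance above $2D(1-\tau)$. So if all samples lie in one such ball, some pair agrees in at least $\tau k$ places. Jointly with $(\Psi,y)$, each pair has the law of $(J,J')$. By \eqref{eq:overlap}, $\E[(\pi^*)^R1_{\mathcal G}]=o(1)$. H\"older's inequality now gives
\[
\E\pi^*\le\Pp(\mathcal G^c)+o(1)\le1-\eta/4+o(1).
\]
This bound is uniform in the rows, so it also holds for random rows independent of $\Psi$. For large $n$, some value of $\Psi$ therefore has $\E[\pi^*\mid\Psi]\le1-\eta/5$. In that basis, every decoder fails with probability at least $\eta/5$ on average over $J$, and hence for some $J$. \hfill$\square$

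\section{Proof of Theorem \ref{th:ach}}\label{app:ach}
We use information densities, as in \cite{sc}, and then change the measure. Since $C_r,C_o$ are Lipschitz and $m'=o(H)$, there is a constant $D_1<D$ such that the values $C_{Q_i}(D_1)$ of the rows in step 2 sum to at least $(1+\eta/2)H$. Let $A$ be the matrix of these rows, and put $\epsilon=\eta/8$. Choose a net point $v_0$ with $\|x-v_0\|\le1/L$.

\emph{Independent noise.} First suppose that the values before quantization are $Av_0+\sigma g$, with $g$ standard Gaussian. Then $q(\cdot\mid v_0)$ is the density of $y$ given $A$. Let $q_T$ be its density given only the columns in $T$.

For $(T,v)\in\mathcal V$, the density $q(\cdot\mid v)$ depends only on those columns, so $\E[q(y\mid v)/q_T(y)]=1$. Apply Markov's inequality and a union bound, and use $q(y\mid\hat v)\ge q(y\mid v_0)$. Except with probability $e^{-\epsilon H}$,
\begin{equation}\label{eq:ml}
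X_{\hat T}\le\log|\mathcal V|+\epsilon H,\qquad\text{where }X_T=\log\frac{q(y\mid v_0)}{q_T(y)} .
\end{equation}

For fixed $T$, the variable $X_T$ is a sum of independent terms $\xi_i$, one per row. They satisfy $\E\xi_i=C_{Q_i}(\|[v_0]_{T^c}\|^2)$ and $\E e^{-\xi_i}=1$. Their positive parts have bounded second moments. Indeed, a binary row has $\xi_i\le-\log q_T(y_i)$, and a linear row has $\xi_i\le\frac12\log(1+\sigma^{-2})+N^2/2$ for a standard normal $N$.

For $0\le\theta\le1/2$, Taylor's formula gives $e^{-\theta\xi}\le1-\theta\xi+\frac{\theta^2}2(\xi_+^2+3e^{-\xi})$. So $\E e^{-\theta(\xi_i-\E\xi_i)}\le e^{K_3\theta^2}$ for a constant $K_3$. Chernoff's bound yields $\Pp\{X_T\le\E X_T-\epsilon H\}\le e^{-cH}$.

The variable $X_T$ depends on $T$ only through its intersection with the support of $v_0$. A union bound over at most $2^s$ sets shows that $X_T>(1+3\eta/8)H$ whenever $\|[v_0]_{T^c}\|^2\ge D_1$. For $T=\hat T$, this contradicts \eqref{eq:ml}. Hence $\|[v_0]_{\hat T^c}\|^2<D_1$ except with probability $e^{-c'H}$, for a constant $c'>0$.

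\emph{Signal noise.} We allow the values before quantization to be $\rho A\tilde x$, for any deterministic $\rho=1+o(1)$. Put $W=\rho^2AA^*/n$. Given $A$, their relative entropy from the preceding model is
\[
\frac{\|A(\rho x-v_0)\|^2}{2\sigma^2}+\frac12\operatorname{tr}(W-I-\log W).
\]
By Lemma \ref{lem:gauss}(i) and (ii), this is $o(H)$ with probability tending to one. By Markov's inequality, the preceding failure probability given $A$ is at most $e^{-c'H/2}$ with probability tending to one. Now \eqref{eq:change} shows that, with probability tending to one,
\[
\|[x]_{\hat T^c}\|\le\sqrt{D_1}+1/L .
\]

\emph{Signal update.} Condition on $u$ and $A$. Each row set aside satisfies $\E[\sign(y_i)a_i]=\sqrt{2/\pi}\,\tilde x/\|\tilde x\|$. The average of these vectors on $\hat T$ has total variance at most $s/m'=o(1)$. In probability, $\|\tilde x\|^2\to1+\sigma^2$, and $\|[u]_{\hat T}\|\to0$ by Lemma \ref{lem:gauss}(iii). Thus $\|\hat x-[x]_{\hat T}\|\to0$ in probability, and $\|\hat x-x\|^2\le D_1+o(1)<D$.

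\emph{Unknown energy.} Let $y''$ consist of $m''\to\infty$ further Gaussian linear measurements. Then $\hat r=\|y''\|/\sqrt{m''(1+\sigma^2)}$ satisfies $\hat r/\|x\|\to1$ in probability, uniformly in $x$. Round $\hat r$ to a geometric grid whose ratio tends to $1$ slowly enough. With probability tending to one, the result is one of two deterministic numbers, each $(1+o(1))\|x\|$. Divide $y_r$ by the result, run Algorithm 1, and scale back. The preceding analysis covers each of the two numbers through the factor $\rho$. \hfill$\square$

\section{Proof of Theorem \ref{th:known}}\label{app:known}
\emph{Part (a).} Choose $\zeta\in(0,1)$ so small that
\begin{equation}\label{eq:zeta}
(1+\varepsilon/\pi)(1-\zeta)^3\ge(1+2\zeta)(1+3\zeta)^2 ,
\end{equation}
and assume $\delta\le\zeta^2$. Condition on $u$ with $\|u\|^2\le1+\zeta$, which has probability tending to one. The rows of $A_o$, paired with their signs, are then independent and identically distributed.

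Let $X_j=[y_o]_1a_{1j}$ and $\mu_j=\E X_j$. The $a_{1j}$ are orthonormal random variables, so Bessel's inequality gives $\sum_j\mu_j^2\le1$.

We have $\E[X_j^2e^{|\theta X_j|}]=\E[N^2e^{|\theta N|/\sqrt p}]\le1+\zeta$ for $|\theta|\le c_\zeta\sqrt p$, where $c_\zeta>0$. By Taylor's formula, $\E e^{\theta(X_j-\mu_j)}\le e^{(1+\zeta)\theta^2/2}$ in that range. Consequently,
\begin{equation}\label{eq:score}
\Pp\{|t_j-\sqrt{m_o}\,\mu_j|\ge r\}\le2e^{-r^2/(2+2\zeta)}\qquad(0\le r\le c_\zeta\sqrt{m_op}).
\end{equation}
Since $m_op\ge\pi\zeta L/\delta$, this covers all $r\le3\sqrt L$ when $\delta$ is small.

At most $m_o/(2\zeta^2L)=O(s)$ indices have $\sqrt{m_o}|\mu_j|>\zeta\sqrt{2L}$. By \eqref{eq:score}, each other index enters $\mathcal T$ with probability at most $2s/n$. Hence $\E|\mathcal T|=O(s)$, and $|\mathcal T|\le s\sqrt L$ with probability tending to one.

Call an index $j$ in the support of $x$ \emph{large} if $\tilde x_j^2\ge(1-\zeta)\delta/s$. Averaging over the normal entries gives
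\[
\mu_j=\sqrt{2p/\pi}\;\tilde x_j\;\E\Big[\Big(\tilde x_j^2+\sum_{l\ne j}B_{1l}\tilde x_l^2\Big)^{-1/2}\Big].
\]
With probability at least $1-\zeta$, the row selects no other support index. Given this event, the sum has mean at most $p\|u\|^2$. Use Jensen's inequality, monotonicity in $\tilde x_j^2$, and $\delta/s\le\zeta p$. For a large index, we obtain
\[
\mu_j^2\ge\frac2\pi(1-\zeta)^2\frac{p\,\tilde x_j^2}{\tilde x_j^2+p(1+\zeta)}\ge\frac2\pi\cdot\frac{(1-\zeta)^3}{1+2\zeta}\cdot\frac\delta s .
\]
By \eqref{eq:zeta}, $\sqrt{m_o}|\mu_j|\ge(1+3\zeta)\sqrt{2L}$. By \eqref{eq:score}, a large index is missed with probability at most $2e^{-\zeta^2L/2}$. So at most $s/\sqrt L$ large indices are missed, with probability tending to one.

On these events, the restriction of $\tilde x$ to the large indices is feasible in step 3. Its squared distance from $\tilde x$ is at most $(1-\zeta)\delta+\|u\|^2$. The feasible set is independent of $A_r$, and it is a union of $e^{O(s\sqrt L)}$ subspaces of dimension $O(s\sqrt L)$. Adjoin $\tilde x$ to each subspace and apply Lemma \ref{lem:gauss}(ii). This gives
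\[
\|\hat x-\tilde x\|^2\le(1-\zeta)\delta+\|u\|^2+o(1).
\]
The vector $e=\hat x-x$ has $o(n)$ nonzero entries. By Lemma \ref{lem:gauss}(iii), $|\langle e,u\rangle|\le o(1)\|e\|$. Expanding $\|e-u\|^2$ gives $\|e\|^2\le(1-\zeta)\delta+o(1)$. All estimates are uniform in $x$.

\emph{Part (b).} Condition on the matrices and on any randomness in the decoder. If $m_r=0$, the decoder has at most $2^{m_o}$ outputs. Draw $x$ uniformly from $2^{m_o+1}$ one-sparse signals at mutual distances above $2\sqrt\delta$. The success probability is at most $1/2$.

For $m_o=0$, we use a Gaussian channel argument, as in \cite{pw}. Take $s$ disjoint blocks of $M=\lfloor n/s\rfloor$ coordinates. Independently in each block, place one entry $\pm\sqrt{2\delta/s}$ with uniform position and sign. Let $P$ project onto the row space of $A_r$. Comparing with the law of the data at $x=0$,
\[
I(x;y_r)\le\frac n2\,\E\|Px\|^2\le\frac{n\delta m_r}{sM}=(1+o(1))\delta m_r .
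\]
Fix any $v$ within distance $\sqrt\delta$ of one of these signals, so that $\|v\|^2\le6\delta$. Put $\epsilon=L^{-1/4}$ and $T=\{j:|v_j|>\epsilon\sqrt{2\delta/s}\}$. Then $|T|\le3s/\epsilon^2=o(H)$.

Each nonzero entry of $x$ outside $T$ adds at least $(1-\epsilon)^22\delta/s$ to $\|x-v\|^2$. So $\|x-v\|^2\le\delta$ forces $(1/2-o(1))s$ nonzero entries into $T$. This has probability at most $2^{|T|}M^{-(1/2-o(1))s}=e^{-(1/2-o(1))H}$.

Apply \eqref{eq:change} to the joint law of $(x,y_r)$ and the product of its marginals, and then average over the matrices. Success with probability tending to one requires $\delta m_r\ge(1/2-o(1))H$.

\emph{Part (c).} Suppose that the claim fails. Then there are $\eta\in(0,1/2)$ and $\delta_1>\delta$ such that $\frac{m_r}2\log(1+\delta_1)\le(1-2\eta)H$ along a subsequence. Restrict to signals of norm $1/\sigma$ and rescale by $\sigma$. We obtain a universal scheme for unit signals with noise level $\sigma$ and error $D'=\delta\sigma^2$.

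Let $D=\delta_1\sigma^2$. Then $C_r(D)=\frac12\log(1+\delta_1)$, while $C_o(D)\le\gamma(D)C_r(D)\to0$ as $\sigma\to0$. Since $m_o=O(H)$, a small fixed $\sigma$ gives $D\le1$ and $m_oC_o(D)\le\eta H$. This contradicts Theorem \ref{th:conv}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{donoho} D. L. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{bb} P. T. Boufounos and R. G. Baraniuk, ``1-bit compressive sensing,'' in \emph{Proc. CISS}, 2008.
\bibitem{thl} C.-L. Tai, S.-H. Hsieh, and C.-S. Lu, ``Greedy algorithms for hybrid compressed sensing,'' arXiv:1908.06359, 2019.
\bibitem{huang} X. Huang, Y. Xia, L. Shi, Y. Huang, M. Yan, J. Hornegger, and A. Maier, ``Mixed one-bit compressive sensing with applications to overexposure correction for CT reconstruction,'' arXiv:1701.00694, 2017.
\bibitem{ace} E. Arias-Castro and Y. C. Eldar, ``Noise folding in compressed sensing,'' \emph{IEEE Signal Process. Lett.}, vol. 18, 2011.
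\bibitem{lb} J. N. Laska and R. G. Baraniuk, ``Regime change: Bit-depth versus measurement-rate in compressive sensing,'' \emph{IEEE Trans. Signal Process.}, vol. 60, 2012.
\bibitem{sl} M. Slawski and P. Li, ``Linear signal recovery from $b$-bit-quantized linear measurements: Precise analysis of the trade-off between bit depth and number of measurements,'' arXiv:1607.02649, 2016.
\bibitem{sc} J. Scarlett and V. Cevher, ``Limits on support recovery with probabilistic models: An information-theoretic framework,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{rxz} G. Reeves, J. Xu, and I. Zadik, ``The all-or-nothing phenomenon in sparse linear regression,'' in \emph{Proc. COLT}, 2019.
\bibitem{lbm} C. Luneau, J. Barbier, and N. Macris, ``Information theoretic limits of learning a sparse rule,'' arXiv:2006.11313, 2020.
\bibitem{takeuchi} K. Takeuchi, ``Generalized approximate message-passing for compressed sensing with sublinear sparsity,'' arXiv:2409.06320, 2024.
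\bibitem{dm} S. Dirksen and S. Mendelson, ``Robust one-bit compressed sensing with partial circulant matrices,'' arXiv:1812.06719, 2018.
\bibitem{bo} L. P. Barnes and A. \"Ozg\"ur, ``Fisher information and mutual information constraints,'' arXiv:2102.05802, 2021.
\bibitem{skhm} A. Shevchenko, K. K\"ogler, H. Hassani, and M. Mondelli, ``Fundamental limits of two-layer autoencoders, and achieving them with gradient methods,'' in \emph{Proc. ICML}, 2023.
\bibitem{nakos} V. Nakos, ``On fast decoding of high dimensional signals from one-bit measurements,'' arXiv:1603.08585, 2016.
\bibitem{price} E. Price, ``Efficient sketches for the set query problem,'' in \emph{Proc. SODA}, 2011.
\bibitem{del} P. Diaconis, M. L. Eaton, and S. L. Lauritzen, ``Finite de Finetti theorems in linear models and multivariate analysis,'' \emph{Scand. J. Statist.}, vol. 19, 1992.
\bibitem{eaton} M. L. Eaton, \emph{Group Invariance Applications in Statistics}. IMS, 1989.
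\bibitem{fr} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol. 34, 1973.
\bibitem{be} S. Bubeck and R. Eldan, ``The entropic barrier: A simple and optimal universal self-concordant barrier,'' arXiv:1412.1587, 2014.
\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{pv} Y. Plan and R. Vershynin, ``Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{jb} A. Joseph and A. R. Barron, ``Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
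\bibitem{pw} E. Price and D. P. Woodruff, ``$(1+\epsilon)$-approximate sparse recovery,'' arXiv:1110.4414, 2011.
\end{thebibliography}
\end{document}
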